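\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\grad}{grad}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{Exact consensus by pausing the interaction in delayed Hegselmann-Krause type models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Hegselmann-Krause model for $N$ agents with time delay $\tau$, in which one weight $\alpha(t)\in[0,1]$ multiplies all the interactions. Continelli and Pignotti proved that every persistently active weight yields exponential convergence to consensus. We ask how much faster a weight in their class can make the convergence. For the influence function $K(1+|y-z|^2)^{-\beta}$, with $K,\beta>0$, and constant initial histories, the answer changes at $K\tau e^{1+K\tau}=N-1$. Up to this delay, the diameter obeys an exponential lower bound for every weight. Beyond it, a weight chosen according to the initial opinions gives exact consensus in finite time, for every datum on the line and for almost every datum in any dimension, and a single periodic weight gives doubly exponential convergence for all data. The result on the line holds for every positive, bounded, locally Lipschitz influence function whose diagonal values are above the threshold. An example shows that, in this larger class, it does not extend to all data in the plane.
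\end{abstract}

\section{Introduction}

The opinion model of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS} describe agents who adjust their states towards those of the others. A central question for both is whether the agents reach an agreement, and how quickly.

Two imperfections of the communication have received much attention: it may be interrupted, and it may be delayed. Bonnet and Flayac \cite{BF} obtained consensus and flocking under interruptions. Haskovec \cite{H} and Rodriguez Cartabia \cite{RC} treated delays of arbitrary size. Continelli and Pignotti \cite{CP} combined the two effects in the model
\begin{equation}\label{model}
\dot x_i(t)=\frac{\alpha(t)}{N-1}\sum_{j:j\neq i}\psi\big(x_i(t),x_j(t-\tau)\big)\big(x_j(t-\tau)-x_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where $x_i(t)\in\R^d$ and the continuous weight $\alpha(t)\in[0,1]$ is common to all the agents. They proved exponential convergence to consensus, for every $\tau$, under a persistence condition on $\alpha$ called (WF). Cicolani, Continelli and Pignotti later treated directed networks with pair-dependent weights and delays \cite{CCP1}, and obtained asymptotic consensus when the persistence decays in time \cite{CCP2}.

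These works regard the pauses as an obstacle. Here we ask whether a weight satisfying (WF) can do better than exponential convergence. For the influence function
\begin{equation}\label{CSk}
\psi(y,z)=K(1+|y-z|^2)^{-\beta},\qquad K,\beta>0,
\end{equation}
and constant initial histories, we prove the following alternative.
\begin{itemize}
\item If $K\tau e^{1+K\tau}\le N-1$, the distances between agents decay at most exponentially, with a bound on the rate that does not depend on the weight.
\item If $K\tau e^{1+K\tau}>N-1$, a suitable weight satisfying (WF) makes all the opinions \emph{equal after a finite time}. This holds for every datum if $d=1$, and for an open set of data of full measure if $d\ge2$.
\end{itemize}
The critical delay is asymptotic to $K^{-1}\ln N$ for large $N$. The weight in the second statement depends on $\psi$ and on the initial opinions, and we do not estimate the time it needs. In the same regime there is also one periodic weight, independent of the data, under which every solution converges doubly exponentially.

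The mechanism is an overshoot. Each agent moves towards the old opinions of the \emph{other} agents, so for a long delay two agents can pass each other. If the interaction is paused for a time $\tau$ when they meet, they acquire the same history and never separate again. On the line this merges the agents one pair at a time. In higher dimension a meeting requires $d$ equations to hold at once, and we control only a scalar. We then use the nonlinearity itself. Near consensus, a pulse of suitable length cancels the linear part of the dynamics, and the cubic part changes the shape of the configuration. We use this to bring almost every shape close to one agent facing a tight cluster. From there, a topological argument makes the configuration exactly collinear.

Finite-time consensus is usually obtained from interaction laws that are not Lipschitz \cite{Co,WX}. For linear systems in discrete time it is obtained by removing the eigenvalues one after another, see \cite{HJOV}; our Lemma \ref{kill} is a version of this idea that tolerates perturbations. That a delay equation with a time-dependent coefficient can have solutions vanishing after a finite time goes back at least to Winston and Yorke \cite{WY}. The alternation of pulses and pauses is the act-and-wait strategy of Insperger \cite{I}, and time-dependent delayed feedback has been used for finite-time stabilization in \cite{Ka,V,ZMC}. For constant $\psi$, our construction is an instance of these ideas. In those works, however, the feedback is designed for the system at hand. In \eqref{model} the nonlinear interaction is given, there is no leader or external input, and one bounded nonnegative scalar has to annihilate $(N-1)d$ coordinates. To our knowledge, neither this possibility nor its threshold was known for a nonconstant influence function and general $N$.

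Section 2 fixes the setting and proves the lower bound. Section 3 establishes exact consensus on the line for general influence functions, and gives a planar counterexample with a nonsymmetric one. Section 4 contains the result in arbitrary dimension for influence functions depending on the distance. Section 5 shows that the phenomenon disappears in the continuum model.

\section{The model with a short time delay: a lower bound}

Let $N\ge2$ and $\tau>0$. Throughout the paper $\psi:\R^d\times\R^d\to\R$ is positive, bounded and locally Lipschitz, and a \emph{weight} is a continuous function $\alpha:[0,+\infty)\to[0,1]$. The initial histories $x_i|_{[-\tau,0]}$ are continuous, so \eqref{model} has a unique global solution. The condition of \cite{CP} is:
\begin{itemize}
\item[(WF)] there are $T,\bar\alpha>0$ and times $0=t_0<t_1<\dots$ tending to infinity such that $t_n-t_{n-1}\le T$ and $\int_{t_{n-1}}^{t_n}\alpha\ge\bar\alpha$ for all $n\ge1$.
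\end{itemize}
We write $y_\tau(t)=y(t-\tau)$ for any function $y$, and
$$
g(y,z)=\psi(y,z)(z-y),\qquad \mathcal A(t)=\int_0^{\max\{t,0\}}\alpha(s)\,ds,\qquad d_x(t)=\max_{i,j}|x_i(t)-x_j(t)|.
$$
We use two facts from \cite[Lemma 3.2 and Theorem 3.1]{CP}.
\begin{itemize}
\item[(A)] For $t\ge S\ge0$, all the opinions $x_i(t)$ lie in the convex hull of the opinions held during $[S-\tau,S]$.
\item[(B)] If (WF) holds, then $d_x(t)\to0$ exponentially.
\end{itemize}
Fact (A) holds for every weight, since on a bounded interval every weight agrees with one satisfying (WF).

\begin{defn}
A solution reaches \emph{exact consensus} if there are $c\in\R^d$ and a finite time after which $x_i(t)=c$ for all $i$.
\end{defn}

\begin{thm}\label{lower}
Let $L>0$ be such that
\begin{equation}\label{lip}
|g(y,z)-g(y',z')|\le L\big(|y-y'|+|z-z'|\big)
\end{equation}
for all $y,z,y',z'$ in the convex hull of the initial histories. Fix $i\ne j$, set $r(t)=|x_i(t)-x_j(t)|$, and assume that $r\le r(0)$ on $[-\tau,0]$, as is the case for constant histories. Then the following holds for every weight and all $t\ge0$.
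\begin{itemize}
\item[(i)] If $L\tau e^{1+L\tau}\le N-1$, then $r(t)\ge e^{-\gamma_*\mathcal A(t)}r(0)\ge e^{-\gamma_*t}r(0)$, where $\gamma_*\le L+1/\tau$ is the least positive root of $\gamma=L+Le^{\gamma\tau}/(N-1)$.
\item[(ii)] For every $\tau$, we have $r(t)\ge \dfrac{Ne^{-L\mathcal A(t)}-1}{N-1}\,r(0)$. In particular, if $r(0)>0$, the two agents cannot meet while $\mathcal A(t)<L^{-1}\ln N$.
\end{itemize}
\end{thm}

\begin{oss}\label{Lrem}
For \eqref{CSk} one can take $L=K$ on the whole space. Indeed, with $q=|z|^2$, the Jacobian of $z\mapsto(1+|z|^2)^{-\beta}z$ is symmetric, and its eigenvalues are among
$$
(1+q)^{-\beta}\qquad\text{and}\qquad(1+q)^{-\beta}-2\beta q(1+q)^{-\beta-1}.
$$
Both lie in $[-1,1]$, because $2\beta q(1+q)^{-\beta-1}\le2\beta\ln(1+q)\,e^{-\beta\ln(1+q)}\le2/e$. For a general $\psi$, on a ball of center $c$ and radius $\delta$, one can take $L=\psi(c,c)+O(\delta)$.
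\end{oss}

\subsection{Proof of Theorem \ref{lower}}

We need a comparison principle for quotients.

\begin{lem}\label{comp}
Let $0<\bar t\le+\infty$ and let $a\ge0$ be continuous on $[0,\bar t)$. Let $r\ge0$ and $\rho>0$ be defined on $[-\tau,\bar t)$ and locally Lipschitz on $[0,\bar t)$, with $\rho$ continuous on $[-\tau,\bar t)$. Assume that $r/\rho\le r(0)/\rho(0)$ on $[-\tau,0]$ and that
$$
\dot r\ge-a\Big(r+\frac{r_\tau}{N-1}\Big),\qquad \dot\rho\le-a\Big(\rho+\frac{\rho_\tau}{N-1}\Big)\qquad\text{a.e. on }(0,\bar t).
$$
Then $r/\rho$ is nondecreasing on $[0,\bar t)$.
\end{lem}

\begin{proof}
Set $q=r/\rho\ge0$ and $b=a\rho_\tau/((N-1)\rho)$, which is nonnegative and locally bounded. The two inequalities give $\dot q\ge b(q-q_\tau)$. Let $(\dot q)_-$ be the negative part of $\dot q$. Since $q\le q(0)$ on $[-\tau,0]$,
$$
q(t)-q(t-\tau)\ge q(t)-q(\max\{t-\tau,0\})\ge-\int_0^t(\dot q)_-.
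$$
Hence $(\dot q)_-(t)\le b(t)\int_0^t(\dot q)_-$ a.e., and Gronwall's inequality gives $(\dot q)_-=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Subtract the equations for $x_i$ and $x_j$. For each $l\ne i,j$ the terms containing $x_l(t-\tau)$ differ by at most $Lr$. The two remaining terms, $g(x_i(t),x_j(t-\tau))$ and $g(x_j(t),x_i(t-\tau))$, differ by at most $L(r+r_\tau)$. Therefore
$$
\dot r\ge-L\alpha\Big(r+\frac{r_\tau}{N-1}\Big)\qquad\text{a.e.}
$$

In case (i), the function $\gamma-L-Le^{\gamma\tau}/(N-1)$ is negative at $0$ and nonnegative at $L+1/\tau$, so $\gamma_*$ exists. For $\rho=e^{-\gamma_*\mathcal A}$ we have $\rho_\tau\le e^{\gamma_*\tau}\rho$, whence
$$
\dot\rho=-L\alpha\Big(\rho+\frac{e^{\gamma_*\tau}\rho}{N-1}\Big)\le-L\alpha\Big(\rho+\frac{\rho_\tau}{N-1}\Big).
$$
Lemma \ref{comp} gives (i). For (ii), take $\rho=(Ne^{-L\mathcal A}-1)/(N-1)$. Then $\dot\rho=-L\alpha(\rho+\frac1{N-1})$ and $\rho_\tau\le1$, so the lemma applies as long as $\rho>0$. Afterwards the claim is trivial.
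\end{proof}

\section{The model with a long time delay: exact consensus on the line}

We call a number $\kappa>0$ \emph{supercritical} if
\begin{equation}\label{super}
\kappa\tau e^{1+\kappa\tau}>N-1.
\end{equation}

\begin{thm}\label{line}
Assume that $x_1(0),\dots,x_N(0)$ lie on a line, which is automatic if $d=1$, and that $\psi(c,c)$ is supercritical for every $c$ in their convex hull. Then there is a weight satisfying $(WF)$ for which the solution of \eqref{model} reaches exact consensus.
\end{thm}

The threshold cannot be lowered for any $\psi$. If $\kappa=\psi(c,c)$ satisfies the strict reverse of \eqref{super}, then Theorem \ref{lower} and Remark \ref{Lrem} exclude exact consensus for all constant histories near $c$ with $d_x(0)>0$.

\subsection{Proof of Theorem \ref{line}}

Our weights are made of trapezoidal pulses. For $\eta\in(0,\tau)$ and $s\ge0$, let
$$
\alpha_s(t)=\max\big\{0,\ \min\{1,\ t/\eta,\ (s-t)/\eta\}\big\}.
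$$
A \emph{round} consists in applying $\alpha_s$ on an interval of length $s+\tau$. The weight vanishes during the last $\tau$ units of time. So a round takes a constant history, that is, a configuration $x\in(\R^d)^N$, to another constant history $F_s(x)$. The map $(s,x)\mapsto F_s(x)$ is continuous, and $F_0(x)=x$. By (A), the entries of $F_s(x)$ lie in the convex hull of those of $x$. By uniqueness and the symmetry of \eqref{model} under permutations of the agents,
\begin{equation}\label{stick}
x_i=x_j\quad\Longrightarrow\quad F_s(x)_i=F_s(x)_j.
\end{equation}

\begin{defn}
A configuration is \emph{steerable} if finitely many rounds, with any values of $\eta$ and $s$, take it to a configuration whose entries are all equal.
\end{defn}

\begin{oss}\label{glue}
If $(x_i(0))_i$ is steerable, then some weight satisfying (WF) gives exact consensus. Take $\alpha=0$ on $[0,\tau]$, which makes the history constant. Then perform the required rounds, and afterwards repeat one round with $s>0$ forever. This weight is continuous and eventually periodic with positive mean, so it satisfies (WF).
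\end{oss}

When $\psi\equiv\kappa$, the difference of any two opinions solves
\begin{equation}\label{lin}
\dot\phi=-\kappa\alpha_s(t)\Big(\phi+\frac{\phi_\tau}{N-1}\Big).
\end{equation}
Let $\phi_s$ be the solution with history $1$, and set $\ell(s)=\phi_s(s)$. For $t\in[0,s]$, let $G_s(t)$ be the value at time $s$ of the solution of \eqref{lin} that starts from the value $1$ at time $t$ and vanishes before $t$. Adding a forcing term $k$ to \eqref{lin} changes the value at time $s$ by $\int_0^sG_sk\,dt$. For use in Section 4, we also set, with $p=\phi_s(t)$ and $q=\phi_s(t-\tau)$,
\begin{equation}\label{munu}
\mu(s)=\frac2{N-1}\int_0^sG_s\alpha_s\,pq^2\,dt,\qquad
\nu(s)=\frac1{N-1}\int_0^sG_s\alpha_s\big(Np^3+(q-p)^3\big)\,dt.
\end{equation}
The functions $\ell,\mu,\nu$ are continuous.

\begin{lem}\label{pulse}
Let $\kappa$ be supercritical. If $\eta$ is small enough, there is $s_*>0$ such that $\ell$ is of class $C^1$ near $s_*$ and
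$$
\ell(s_*)=0,\qquad\ell'(s_*)<0,\qquad\mu(s_*)>0,\qquad\nu(s_*)>0.
$$
\end{lem}

\begin{proof}
First replace $\alpha_s$ by $1$ in \eqref{lin}. Let $\bar\phi$ be the solution with history $1$, and let $Z$ be the solution with $Z(0)=1$ and $Z=0$ on $[-\tau,0)$. The function $y=e^{\kappa t}\bar\phi$ solves $\dot y=-by_\tau$ with $b=\kappa e^{\kappa\tau}/(N-1)$, and \eqref{super} says that $b\tau>1/e$. By the classical oscillation criterion \cite[Chapter 2]{GL}, every solution of $\dot y=-by_\tau$ with $b\tau>1/e$ has arbitrarily large zeros.

Let $t_*>0$ be the first zero of $\bar\phi$. On $[-\tau,t_*)$ the function $\bar\phi$ is positive and nonincreasing, and
$$
\bar\phi'(t_*)=-\frac{\kappa\,\bar\phi(t_*-\tau)}{N-1}<0.
$$
Lemma \ref{comp}, applied up to a possible first zero of $Z$, shows that $Z\ge\bar\phi>0$ on $[0,t_*)$. So both integrals in \eqref{munu} are positive when $s,\alpha_s,\phi_s,G_s(t)$ are replaced by $t_*,1,\bar\phi,Z(t_*-t)$.

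Now let $\Phi$ be the solution with history $1$ and weight $\min\{1,t/\eta\}$. It is of class $C^1$ on $[-\tau,+\infty)$, and $\Phi'$ is locally bounded uniformly in $\eta$. As $\eta\to0$, Gronwall's inequality gives $\Phi\to\bar\phi$ locally uniformly, and the equation gives convergence in $C^1$ near $t_*$. For $s>2\eta$ we have $\phi_s=\Phi$ up to time $s-\eta$. Since $\eta<\tau$, integrating \eqref{lin} over $[s-\eta,s]$ yields
$$
\ell(s)=e^{-\kappa\eta/2}\Phi(s-\eta)-\frac\kappa{N-1}\int_0^\eta\frac r\eta\,e^{-\kappa r^2/(2\eta)}\,\Phi(s-r-\tau)\,dr.
$$
Thus $\ell\to\bar\phi$ in $C^1$ near $t_*$. For small $\eta$ it follows that $\ell$ has a zero $s_*$ with $\ell'(s_*)<0$, and $s_*\to t_*$.

Finally, $\int_0^{s_*}(1-\alpha_{s_*})=\eta$. By Gronwall's inequality, $\phi_{s_*}-\bar\phi$ and $G_{s_*}-Z(s_*-\cdot)$ tend to zero uniformly on $[0,s_*]$. So $\mu(s_*)$ and $\nu(s_*)$ converge to the positive numbers found above.
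\end{proof}

\begin{lem}\label{collinear}
Let $x$ be a collinear configuration such that $\psi(c,c)$ is supercritical on its convex hull. Then $x$ is steerable.
\end{lem}

\begin{proof}
If we repeat one round with $s>0$, then by (A) and (B) the convex hulls of the configurations shrink to a point $c$. So finitely many rounds bring all the opinions into any given ball $B(c,\delta)$. All later opinions stay in this ball and on the original line, which we identify with $\R$.

Let $\kappa=\psi(c,c)$. By Lemma \ref{pulse} we can fix $\eta$ and $s_1$ with $\ell(s_1)<0$. Consider this round, started from a configuration $y$ on the line and in $B(c,\delta)$. Along the solution $\psi=\kappa+O(\delta)$. So the difference of two opinions solves \eqref{lin} with a forcing term $O(\delta\diam y)$, and
$$
\big|F_{s_1}(y)_i-F_{s_1}(y)_j-\ell(s_1)(y_i-y_j)\big|\le C\delta\diam y,
$$
with $C$ independent of $y$ and of $\delta\le1$. Fix $\delta\le1$ with $C\delta<|\ell(s_1)|$.

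If $\diam y>0$, choose $i,j$ with $y_i-y_j=\diam y$. The continuous function $s\mapsto F_s(y)_i-F_s(y)_j$ is positive at $0$ and negative at $s_1$, so it has a zero. By \eqref{stick}, the corresponding round strictly reduces the number of distinct opinions. After at most $N-1$ such rounds only one opinion is left.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{line}}]
Combine Lemma \ref{collinear} and Remark \ref{glue}.
\end{proof}

\subsection{A counterexample in the plane}

The collinearity assumption cannot simply be dropped from Theorem \ref{line}.

\begin{prop}\label{chiral}
Let $N=3$ and $d=2$. There are a positive, bounded, Lipschitz function $\psi$, with $\psi(c,c)=1$ for all $c$, and a constant initial history such that $d_x(t)>0$ for all $t\ge0$, for every delay and every weight.
\end{prop}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. For $|y|,|z|\le1$ let
$$
\psi(y,z)=1+\tfrac1{10}\det(y,z)\big(|y||z|-2\langle y,z\rangle\big)^2=1+\tfrac1{10}|y|^3|z|^3\sin\vartheta\,(1-2\cos\vartheta)^2,
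$$
where $\vartheta$ is the oriented angle from $y$ to $z$. Extend $\psi$ by projecting each argument onto the closed unit disc. Then $\psi$ is Lipschitz and rotation invariant, and $|\psi-1|\le9/10$.

Let $\omega=e^{2\pi\mathrm i/3}$ and take the history $x_j=\omega^j$. By uniqueness, $x_j(t)=\omega^j\zeta(t)$, and $|\zeta|\le1$ by (A). Suppose that $\zeta$ has a first zero $\bar t$. Before $\bar t$ write $\zeta=re^{\mathrm i\theta}$, with $\theta$ continuous and $\theta=0$ on $[-\tau,0]$. Set $\Delta=\theta-\theta_\tau$, $\vartheta_\pm=\pm2\pi/3-\Delta$ and $\psi_\pm=\psi(\zeta,\omega^{\pm1}\zeta_\tau)$. The system becomes
\begin{equation}\label{polar}
\dot r=\frac\alpha2\sum_\pm\psi_\pm\,(r_\tau\cos\vartheta_\pm-r),\qquad r\dot\theta=\frac{\alpha r_\tau}2\,\Theta(t,\Delta),
\end{equation}
where
$$
\Theta(t,\Delta)=\sin\Delta+\frac{(rr_\tau)^3}{10}\sum_\pm\sin^2\vartheta_\pm\,(1-2\cos\vartheta_\pm)^2.
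$$
Note that $\Theta(t,\Delta)>0$ for $0\le\Delta<\pi$, and $\Theta(t,\pi)=0$.

We claim that $\theta$ is nondecreasing and $\Delta\in[0,\pi]$ before $\bar t$. Suppose this holds up to time $k\tau<\bar t$. On the next interval of length $\tau$, and before $\bar t$, regard the second equation in \eqref{polar} as a scalar ordinary differential equation for $\theta$. The constant $\theta(k\tau)$ is a subsolution and $\theta_\tau+\pi$ is a supersolution. Hence $\theta_\tau\le\theta(k\tau)\le\theta\le\theta_\tau+\pi$ there, and then $\dot\theta\ge0$. The claim follows by induction.

Therefore $\Delta$ has a limit $\bar\Delta\in[0,\pi]$ as $t\uparrow\bar t$. If $\bar\Delta=0$, then $\theta$ is constant and $\Theta>0$ just before $\bar t$. This forces $\alpha=0$ there, so $\zeta$ is constant there, which is impossible. Thus $\bar\Delta\in(0,\pi]$, and we can choose $C$ with $C\sin\bar\Delta-\cos\bar\Delta>0$. As $t\uparrow\bar t$, we have $r\to0$ and $\psi_\pm\to1$, while $r_\tau$ has a positive limit. Since $\cos\vartheta_++\cos\vartheta_-=-\cos\Delta$, \eqref{polar} gives
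$$
\dot r+Cr\dot\theta=\frac{\alpha r_\tau}2\big(C\sin\bar\Delta-\cos\bar\Delta+o(1)\big)\ge0
$$
near $\bar t$. So $re^{C\theta}$ is positive and nondecreasing there. As $\theta$ is bounded, this contradicts $r\to0$.
\end{proof}

\section{The model with a long time delay in arbitrary dimension}

In this section we assume that
\begin{equation}\label{radial}
\begin{gathered}
\psi(y,z)=\chi(|y-z|^2),\qquad\chi\in C^2([0,+\infty))\ \text{positive and bounded},\\
\kappa:=\chi(0)\ \text{is supercritical}.
\end{gathered}
\end{equation}

\begin{thm}\label{main}
Assume \eqref{radial}, and let $d\ge1$.
\begin{itemize}
\item[(i)] There is a periodic weight satisfying $(WF)$, which depends only on $N,\kappa,\tau$, such that every solution of \eqref{model} satisfies
$$
d_x(t)\le C\exp\big(-c\,3^{t/T}\big),\qquad t\ge0.
$$
Here $T$ is the period, and $C,c>0$ depend on the solution.
\item[(ii)] If $\chi'(0)\ne0$, there is an open set $\Omega\subset(\R^d)^N$, whose complement has Lebesgue measure zero, with the following property. For every initial history with $(x_i(0))_i\in\Omega$, there is a weight satisfying $(WF)$ for which the solution reaches exact consensus.
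\end{itemize}
\end{thm}

Together with Theorems \ref{lower} and \ref{line} and Remark \ref{Lrem}, this gives the alternative stated in the introduction, including the case of equality.

\begin{cor}
Let $\psi$ be given by \eqref{CSk}, and consider constant initial histories with $d_x(0)>0$. If $K\tau e^{1+K\tau}\le N-1$, then $d_x(t)\ge e^{-(K+1/\tau)t}d_x(0)$ for every weight. If $K\tau e^{1+K\tau}>N-1$, then exact consensus can be reached with a weight satisfying $(WF)$ from every such history when $d=1$, and from almost every one when $d\ge2$.
\end{cor}

We do not know whether the exceptional set in Theorem \ref{main}(ii) can be taken empty. The influence function of Proposition \ref{chiral} is not of the form \eqref{radial}.

\subsection{Proof of Theorem \ref{main}}

We shall use four known results.
\begin{itemize}
\item \emph{The Poincar\'e-Miranda theorem} \cite{Ku}. A continuous map from a box in $\R^m$ to $\R^m$ has a zero if, for each $j$, its $j$-th component is positive on one of the two faces orthogonal to the $j$-th axis and negative on the other.
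\item \emph{Hartman's theorem} \cite{Ha}. Let $f$ be a $C^2$ map near $0\in\R^m$ with $f(0)=0$, such that all the eigenvalues of $Df(0)$ have modulus in $(0,1)$. Then there is a local $C^1$ diffeomorphism $H$, with $H(0)=0$ and $DH(0)=I$, such that $H\circ f=Df(0)\,H$ near $0$.
\item \emph{\L ojasiewicz's theorem} \cite{Lo}. Every trajectory of the gradient flow of a real analytic function on a Euclidean sphere converges to a critical point.
\item \emph{Avoidance of unstable fixed points} \cite[Theorem 2]{Lee}. For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than $1$ form a null set. The fixed points need not be isolated.
\end{itemize}

Fix $\eta$ and $s_*$ as in Lemma \ref{pulse}, and write $\mu=\mu(s_*)>0$ and $\nu=\nu(s_*)>0$. Let
$$
E=\Big\{v\in\R^N:\ \sum_iv_i=0\Big\},
$$
and let $\Pi$ be the orthogonal projection onto $E$. We view a configuration as an $N\times d$ matrix $u$, with rows $u_1,\dots,u_N$, columns $u^1,\dots,u^d$ and Frobenius norm $|u|$. By \eqref{radial}, rounds commute with the isometries of $\R^d$. So it suffices to study centered configurations $u\in E^d$ and the maps $f_s(u)=\Pi F_s(u)$. Such a configuration is collinear exactly when its rank is at most one, and it is then steerable by Lemma \ref{collinear}.

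For $u\in E^d$ define a symmetric operator on $E$ by
$$
B(u)=\mu\,uu^{\top}+\nu\,\Pi\diag(|u_1|^2,\dots,|u_N|^2).
$$

\begin{lem}\label{expansion}
We have $f_s(u)=P_s(u)u$, where $P_s(u)$ is a linear operator on $E$ that depends continuously on $(s,u)$. As $u\to0$, uniformly for bounded $s$,
$$
P_s(u)=\ell(s)I-\chi'(0)\Big(\frac{\mu(s)}2|u|^2I+\mu(s)\,uu^\top+\nu(s)\,\Pi\diag(|u_i|^2)\Big)+O(|u|^4).
$$
\end{lem}

\begin{proof}
Let $x(t)$ be the solution with history $u$ and weight $\alpha_s$, and set $\psi_{ij}(t)=\psi(x_i(t),x_j(t-\tau))$. Given $v\in E$, solve the linear system
\begin{equation}\label{frozen}
\dot y_i(t)=\frac{\alpha_s(t)}{N-1}\sum_{j:j\ne i}\psi_{ij}(t)\big(y_j(t-\tau)-y_i(t)\big)
\end{equation}
with constant history $v$, and define $P_s(u)v=\Pi y(s)$. This operator is continuous in $(s,u)$. Each column of $x(t)$ solves \eqref{frozen}, so $f_s(u)=P_s(u)u$.

Let $p,q$ be as in \eqref{munu}. By (A), $\psi_{ij}=\kappa+O(|u|^2)$. With $\kappa$ in place of $\psi_{ij}$, the solution of \eqref{frozen} is $pv$. Hence $y(t)=pv+O(|u|^2|v|)$ and $x(t)=pu+O(|u|^3)$, and so
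$$
\psi_{ij}=\kappa+\chi'(0)\,|qu_j-pu_i|^2+O(|u|^4).
$$
It follows that $\Pi y$ solves \eqref{lin} with the forcing term $\frac{\alpha_s\chi'(0)}{N-1}\Pi k+O(|u|^4|v|)$, where
$$
k_i=\sum_{j:j\ne i}|qu_j-pu_i|^2(qv_j-pv_i).
$$
Sum over all $j$, use $\sum_ju_j=0$ and $\sum_jv_j=0$, and subtract the term $j=i$. This gives
$$
k_i=q^3\sum_j|u_j|^2v_j-pq^2\big(|u|^2v_i+2(uu^\top v)_i\big)-\big(Np^3+(q-p)^3\big)|u_i|^2v_i.
$$
The first term does not depend on $i$ and is removed by $\Pi$. Integrating the forcing term against $G_s$ proves the formula.
\end{proof}

We now take $s$ so close to $s_*$ that the linear and cubic terms are comparable. Let $(\lambda,w)$ range over a bounded subset of $\R\times E^d$, and let $\eps\neq0$ be a small real number. Since $\ell$ is invertible near $s_*$, we can define $s$, continuously in $(\eps,\lambda,w)$, by
$$
\ell(s)=-\chi'(0)\,\eps^2\Big(\lambda-\frac\mu2|w|^2\Big).
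$$
From here until the final proof we assume $\chi'(0)\ne0$. By Lemma \ref{expansion}, this round acts by
\begin{equation}\label{step}
\eps w\ \longmapsto\ -\chi'(0)\,\eps^3\,\big(\lambda I+B(w)+R\big)w.
\end{equation}
Here $R=R(\eps,\lambda,w)$ is an operator on $E$. It is continuous in its arguments and tends to $0$ as $\eps\to0$, uniformly for bounded $(\lambda,w)$.

\begin{defn}
Let $\G$ be the set of all $w\in E^d\setminus\{0\}$ for which there is $\delta>0$ such that $\eps w'$ is steerable whenever $|\eps|<\delta$ and $|w'-w|<\delta$.
\end{defn}

The set $\G$ is open. It is invariant under multiplication by nonzero scalars, permutations of the agents and orthogonal maps of $\R^d$. Moreover, by \eqref{step},
\begin{equation}\label{pull}
\lambda w+B(w)w\in\G\ \text{ for some }\lambda\in\R\quad\Longrightarrow\quad w\in\G.
\end{equation}
Our aim is to show that $\G$ has full measure. The next lemma lets us annihilate a vector exactly, although we know only that the error $R$ is small and continuous.

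\begin{lem}\label{kill}
Let $A$ be a symmetric $n\times n$ matrix with distinct eigenvalues. There are $\Lambda,\delta>0$ with the following property. For $1\le k\le n^2$, let $R_k:[-\Lambda,\Lambda]^k\to\R^{n\times n}$ be continuous with $\|R_k\|\le\delta$. Then for every $y_0\in\R^n$ there are $\theta_1,\dots,\theta_{n^2}\in[-\Lambda,\Lambda]$ such that the recursion
$$
y_k=\big(A-\theta_kI+R_k(\theta_1,\dots,\theta_k)\big)y_{k-1}
$$
ends with $y_{n^2}=0$.
\end{lem}

\begin{proof}
We may assume $A=\diag(b_1,\dots,b_n)$. Choose $r>0$ with $|b_j-b_k|\ge2r$ for $j\ne k$, and let $\Lambda=\max_j|b_j|+r$. Choose $\delta$ so that omitting the terms $R_k$ changes any product of $n$ of the factors by at most $r^n/3$, in the operator norm associated with $|\cdot|_\infty$.

For a vector $v\ne0$, let $J(v)=\{j:|v_j|=|v|_\infty\}$. We show that, whatever parameters have already been chosen, $n$ further steps can take the current vector $v$ to a vector $z$ such that $z=0$ or $J(z)\supsetneq J(v)$. At most $n$ such blocks then reach $0$, which proves the lemma.

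By linearity, assume $|v|_\infty=1$, and write $J=J(v)$. Call the parameters of the block $\theta_1,\dots,\theta_n$. For $k\notin J$ fix $\theta_k=b_k$, and for $k\in J$ let $\theta_k$ vary in $[b_k-r,b_k+r]$. The resulting vector $z$ is continuous on this box and satisfies
$$
\Big|z_j-v_j\prod_{k=1}^n(b_j-\theta_k)\Big|\le\frac{r^n}3,\qquad j=1,\dots,n.
$$
In particular $m:=\max_{i\notin J}|z_i|\le r^n/3$, where $m=0$ if $J$ contains all the indices.

Let $j\in J$. The factors with $k\ne j$ have constant sign and modulus at least $r$. So on the two faces $\theta_j=b_j\pm r$ the number $v_j\prod_k(b_j-\theta_k)$ has opposite signs and modulus at least $r^n$. The function $z_j-m$ has the same signs there. By the Poincar\'e-Miranda theorem, at some point of the box $z_j=m$ for all $j\in J$. If $m=0$, then $z=0$. If $m>0$, then $J(z)$ contains $J$ and at least one more index.
\end{proof}

We shall apply this near the shape in which one agent faces all the others. Let $N\ge3$ and $d\ge2$, and set
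$$
h=\frac1{\sqrt{N(N-1)}},\qquad\xi=h\,(N-1,-1,\dots,-1)^\top,\qquad\bar w=(\xi,0,\dots,0)\in E^d.
$$
Then $|\xi|=1$. The orthogonal complement of $\xi$ in $E$ is $E'=\{v\in E:v_1=0\}$, and we denote by $\Pi'$ the orthogonal projection of $\R^N$ onto $E'$. Put
$$
\beta_0=\mu+\nu h^2(N^2-3N+3),\qquad\beta_1=\nu h^2,\qquad\beta_2=\mu+3\nu h^2.
$$
Then $\beta_1<\beta_2\le\beta_0$, and $\beta_2<\beta_0$ for $N\ge4$.

Suppose that $w^1=\xi+\zeta$ with $\zeta\in E'$, and that $|w-\bar w|=O(\rho)$ for a small $\rho$. The columns $w^2,\dots,w^d$ contribute only $O(\rho^2)$ to $B(w)$. Since $\xi_i=-h$ for $i\ge2$ and $\Pi(\xi_i^3)_i=h^2(N^2-3N+3)\xi$, we get
\begin{align}
B(w)w^1&=\beta_0\xi+\beta_2\zeta+O(\rho^2),\label{B1}\\
B(w)y&=\beta_1y+\mu\langle\zeta,y\rangle\xi-2\nu h\,\Pi\diag(\zeta)y+O(\rho^2|y|),\qquad y\in E'.\label{B2}
\end{align}

We also need to factor out rotations and scalings. Every $w\in E^d$ can be written uniquely as $w=\xi a^\top+z$, with $a\in\R^d$ and $z\in(E')^d$. For $a$ near $e_1$, choose an orthogonal matrix $Q(a)$, smooth in $a$, such that $a^\top Q(a)=|a|e_1^\top$ and $Q(a)=I$ when $a$ is a multiple of $e_1$. Set $\pi(w)=zQ(a)/|a|$. Then
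\begin{equation}\label{slice}
\frac{wQ(a)}{|a|}=\bar w+\pi(w),\qquad\text{so}\qquad w\in\G\iff\bar w+\pi(w)\in\G.
\end{equation}

\begin{lem}\label{flatten}
Let $N\ge4$ and $d\ge2$, and let $\sigma\in E'$ have distinct entries $\sigma_2,\dots,\sigma_N$. There is $\rho_0>0$ such that $\bar w+\rho z\in\G$ for all $\rho\in(0,\rho_0)$ and all $z\in(E')^d$ with $|z-(\sigma,0,\dots,0)|<\rho_0$.
\end{lem}

\begin{proof}
The operator $A=-2\nu h\,\Pi'\diag(\sigma)$ is symmetric on $E'$, and its eigenvalues are simple. Indeed, if $\Pi'\diag(\sigma)y=by$, then $(\sigma_i-b)y_i$ has the same value $c(y)$ for all $i\ge2$. If $c(y)=0$, then $y$ has at most one nonzero entry, and so $y=0$. Thus the linear functional $c$ is injective on each eigenspace. Let $n=N-2$, and take $\Lambda,\delta$ from Lemma \ref{kill}.

We start from $\eps(\bar w+\rho z)$, with $\eps\ne0$, and perform $(d-1)n^2$ rounds, each governed by a parameter $\theta\in[-\Lambda,\Lambda]$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $z$ and in the parameters, by first choosing $\rho_0$ small and then choosing $|\eps|$ small depending on $\rho$. We write $o(\rho)$ for $\rho\cdot o(1)$.

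The starting configuration has the form $\eps w$ with
\begin{equation}\label{form}
w^1-\xi\in E',\qquad w^1=\xi+\rho\sigma+o(\rho),\qquad w^l=O(\rho)\quad(l\ge2).
\end{equation}
Apply \eqref{step} with $\lambda=-\beta_1-\rho\theta$, and let $M=\lambda I+B(w)+R$. Since $R=o(\rho)$, formulas \eqref{B1} and \eqref{B2} give
\begin{gather}
m:=\langle Mw^1,\xi\rangle=\beta_0-\beta_1+O(\rho),\qquad\Pi'Mw^1=(\beta_2-\beta_1)\rho\sigma+o(\rho),\label{M1}\\
\langle My,\xi\rangle=O(\rho|y|),\qquad\Pi'My=\rho(A-\theta I)y+o(\rho)|y|\qquad(y\in E').\label{M2}
\end{gather}
The new configuration is $\tilde\eps\tilde w$, with $\tilde\eps=-\chi'(0)m\eps^3$ and $\tilde w=Mw/m$. By \eqref{M1} and the boundedness of $M$, the matrix $\tilde w$ satisfies \eqref{form} with the same $\sigma$ and with $\rho$ replaced by $\gamma_0\rho$, where
$$
\gamma_0=\frac{\beta_2-\beta_1}{\beta_0-\beta_1}\in(0,1).
$$
Also $0<|\tilde\eps|<|\eps|$. So the step can be repeated, and the estimates remain uniform because the number of rounds is fixed.

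We now follow the deviation from collinearity. For $l\ge2$ write $w^l=a_lw^1+y^l$ with $a_l\in\R$ and $y^l\in E'$, and define $\tilde y^l$ in the same way from $\tilde w$. The same operator $M$ acts on all the columns, so $\tilde w^l=a_l\tilde w^1+My^l/m$. Therefore
$$
\tilde y^l=\frac1m\Big(\Pi'My^l-\langle My^l,\xi\rangle(\tilde w^1-\xi)\Big)=\frac\rho m\big(A-\theta I+R'\big)y^l.
$$
Here $R'$ is an operator on $E'$ that does not depend on $l$, and $R'=o(1)$ by \eqref{M2}. For a fixed starting configuration, $R'$ is a continuous function of the present and past parameters. We choose $\rho_0$, and then $\eps_0(\rho)>0$, so that $\|R'\|\le\delta$ in all the rounds when $0<|\eps|<\eps_0(\rho)$.

The positive factors $\rho/m$ do not affect whether $y^l$ vanishes. By Lemma \ref{kill}, we can choose the first $n^2$ parameters so that $y^2=0$, and this persists in the later rounds. The next $n^2$ parameters annihilate $y^3$, and so on. At the end all the columns are multiples of the first one. The configuration is then collinear, hence steerable.

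So $\eps(\bar w+\rho z)$ is steerable for $|\eps|<\eps_0(\rho)$ and all $z$ in the given open ball. By \eqref{slice}, every matrix close to $\bar w+\rho z$ is obtained from some $\bar w+\rho z'$, with $z'$ in that ball, by an orthogonal map and a scalar factor close to $1$. Hence $\bar w+\rho z\in\G$.
\end{proof}

\begin{lem}\label{full}
The complement of $\G$ in $E^d$ has measure zero.
\end{lem}

\begin{proof}
If $d=1$ or $N=2$, all configurations are collinear and there is nothing to prove. Let $d\ge2$.

Suppose $N=3$, so that $\dim E=2$. If $B(w)$ has two distinct eigenvalues, then $\det(\lambda I+B(w))$ has opposite signs at the ends of some compact interval of values of $\lambda$. The same is true of $\det(\lambda I+B(w')+R)$ for $w'$ near $w$ and $\eps$ small. At a zero of this determinant, \eqref{step} produces a configuration of rank at most one. Thus $w\in\G$. The discriminant of $B(w)$ is a polynomial in $w$, and it is nonzero at $\bar w$, where the eigenvalues are $\beta_0$ and $\beta_1$. So it is nonzero almost everywhere.

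Now let $N\ge4$. Since $\G$ is a cone, it is enough to work on the unit sphere $\mathcal S$ of $E^d$.

\medskip
\emph{Step 1: a gradient flow.} The vector field $B(w)w$ is the gradient on $E^d$ of
$$
V(w)=\frac\mu4|ww^\top|^2+\frac\nu4\sum_i|w_i|^4.
$$
Let $\Psi$ be the time-one map of the ascending flow $\dot w=\grad_{\mathcal S}V(w)$. For large integers $k$, the map
$$
w\longmapsto\frac{kw+B(w)w}{|kw+B(w)w|}=w+\frac1k\grad_{\mathcal S}V(w)+O(k^{-2})
$$
is an Euler step for this flow, so its $k$-th iterate converges to $\Psi$. Since $\G$ is open, \eqref{pull} yields
\begin{equation}\label{pullflow}
\Psi(w)\in\G\quad\Longrightarrow\quad w\in\G.
\end{equation}

\medskip
\emph{Step 2: the critical points.} Let $\mathcal O$ be the orbit of $\bar w$ under permutations and orthogonal maps. We claim that the Hessian of $V|_{\mathcal S}$ has a positive eigenvalue at every critical point $w\notin\mathcal O$.

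If $w$ has rank at least two, there is a symmetric $d\times d$ matrix $X$ such that $wXw^\top$ is nonzero and has trace zero. For small $t$, the curve $w(I+tX)^{1/2}$ lies in $\mathcal S$, and its Gram matrix is $ww^\top+t\,wXw^\top$. Along it, $V$ is a quadratic polynomial in $t$ with leading coefficient at least $\frac\mu4|wXw^\top|^2>0$. This proves the claim in this case.

If $w$ has rank one, then $w=ve^\top$ with unit vectors $v\in E$ and $e\in\R^d$. Keeping $e$ fixed, we have $V=\frac\mu4+\frac\nu4\sum_iv_i^4$. By Lagrange's rule, all the $v_i$ are roots of one cubic $P(t)=t^3-bt-c$. The Hessian in a direction $k\in E$ orthogonal to $v$ is
$$
\nu\sum_iP'(v_i)k_i^2.
$$
It is positive for $k=e_i-e_j$ if $i\ne j$, $v_i=v_j$ and $P'(v_i)>0$. There are two cases.

\textit{Case I: $v$ takes two values.} Up to sign, it takes the value $(N-m)a$ exactly $m$ times and the value $-ma$ otherwise, where $a>0$ and $1\le m\le N/2$. The three roots of $P$ add up to zero, so $P'((N-m)a)=N(2N-3m)a^2>0$. If $m\ge2$ we get a positive direction. If $m=1$, then $w\in\mathcal O$.

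\textit{Case II: $v$ takes three values.} Then $P'>0$ at the two extreme values, so we may assume that each of them is taken once. Both the three roots and the $N$ entries add up to zero. As $N\ge4$, the middle value is $0$. Thus, up to a permutation, $v=a(1,0,\dots,0,-1)$, and $b=a^2$. For $k=(N-2,-2,\dots,-2,N-2)$ the Hessian equals $4\nu a^2(N-2)(N-3)>0$.

This proves the claim. At a critical point, $D\Psi$ is the exponential of the Hessian. By \L ojasiewicz's theorem and the avoidance of unstable fixed points, $\Psi^k(w)$ converges to a point of $\mathcal O$ for almost every $w\in\mathcal S$.

\medskip
\emph{Step 3: a neighborhood of $\mathcal O$.} For small $z\in(E')^d$, set
$$
\tilde\Psi(z)=\pi\Big(\Psi\Big(\frac{\bar w+z}{|\bar w+z|}\Big)\Big).
$$
This map is smooth and fixes $0$. By \eqref{slice} and \eqref{pullflow}, $\bar w+\tilde\Psi(z)\in\G$ implies $\bar w+z\in\G$.

By \eqref{B1} and \eqref{B2}, the Hessian of $V|_{\mathcal S}$ at $\bar w$ preserves $(E')^d$. It multiplies the first column by $\beta_2-\beta_0$ and the others by $\beta_1-\beta_0$. So $D\tilde\Psi(0)$ multiplies the first column by $\gamma_1=e^{\beta_2-\beta_0}$ and the others by $\gamma_2=e^{\beta_1-\beta_0}$, where $0<\gamma_2<\gamma_1<1$. Let $H$ be given by Hartman's theorem. For $z$ near $0$,
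$$
\gamma_1^{-k}\tilde\Psi^k(z)=\gamma_1^{-k}H^{-1}\big(D\tilde\Psi(0)^kH(z)\big)\longrightarrow(\sigma,0,\dots,0),
$$
where $\sigma$ is the first column of $H(z)$. As $H$ is a $C^1$ diffeomorphism, $\sigma_2,\dots,\sigma_N$ are distinct for almost every $z$. For such $z$, Lemma \ref{flatten} with $\rho=\gamma_1^k$ gives $\bar w+\tilde\Psi^k(z)\in\G$ for large $k$. Hence $\bar w+z\in\G$.

The restriction of $\pi$ to $\mathcal S$ is a submersion near $\bar w$. So, by \eqref{slice}, almost every point of $\mathcal S$ near $\bar w$ belongs to $\G$. By symmetry, there is a neighborhood $W$ of $\mathcal O$ in $\mathcal S$ such that $W\setminus\G$ is null. By Step 2, almost every orbit of $\Psi$ enters $W$. Since $\Psi$ is a diffeomorphism, almost every orbit avoids $W\setminus\G$. The lemma now follows from \eqref{pullflow}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(i) Repeat the round with $s=s_*$, which gives a weight of period $T=s_*+\tau$. At each time $kT$ with $k\ge1$ the history is constant. Let $u(k)$ be the corresponding centered configuration. By (B), $u(k)\to0$. Since $\ell(s_*)=0$, Lemma \ref{expansion} gives $C_0>0$ and $k_0$ such that $C_0|u(k_0)|\le e^{-1}$ and
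$$
C_0|u(k+1)|\le\big(C_0|u(k)|\big)^3,\qquad k\ge k_0.
$$
Hence $C_0|u(k)|\le\exp(-3^{k-k_0})$ for $k\ge k_0$. By (A), $d_x(t)\le2|u(k)|$ for $t\ge kT$, and the estimate follows.

(ii) For $D>0$, let $X_D=\{u\in E^d:\max_{i,j}|u_i-u_j|<D\}$. This is a bounded open set, and every round maps it into itself. For $s\le\tau$, the delayed opinions during the pulse are the initial ones. So $F_s(u)$ is obtained by solving an ordinary differential equation whose right-hand side is $C^2$ in the state and in $u$. Therefore $f_s$ is $C^2$, and $Df_s\to I$ uniformly on $X_D$ as $s\to0$.

Fix $s>0$ so small that $f=f_s|_{X_D}$ is a local diffeomorphism and $0<\ell(s)<1$. By Lemma \ref{expansion}, $Df(0)=\ell(s)I$. Hartman's theorem gives a $C^1$ diffeomorphism $H$, defined on an open neighborhood $U\subset X_D$ of $0$, such that
$$
\ell(s)^{-k}f^k(u)\longrightarrow H(u),\qquad u\in U.
$$
If $H(u)\in\G$, then $f^k(u)$ is steerable for large $k$, by the definition of $\G$, and so $u$ is steerable. By Lemma \ref{full}, the open set $U'=H^{-1}(\G)$ has full measure in $U$.

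By (B), every orbit of $f$ enters $U$. The preimage of a null set under a local diffeomorphism is null. So $\bigcup_{k\ge0}f^{-k}(U')$ is an open subset of $X_D$ of full measure, and it consists of steerable configurations. Take the union of these sets over $D=1,2,\dots$, and let $\Omega$ be its preimage under $\Pi$. Remark \ref{glue} completes the proof.
\end{proof}

\section{The continuum model}

For fixed $\kappa$ and $\tau$, condition \eqref{super} fails when $N$ is large. Accordingly, exact consensus is impossible in the mean-field model considered in \cite{CP},
\begin{equation}\label{pde}
\partial_tm_t+\operatorname{div}(v_tm_t)=0,\qquad v_t(y)=\alpha(t)\int_{\R^d}g(y,z)\,dm_{t-\tau}(z),\qquad t>0.
\end{equation}
We record the standard argument. Let $\mathcal P_1(\R^d)$ be the space of probability measures with finite first moment, endowed with the $1$-Wasserstein distance.

\begin{prop}
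Assume that \eqref{lip} holds on the whole space, as it does for \eqref{CSk} with $L=K$. Let $m\in C([-\tau,+\infty);\mathcal P_1(\R^d))$ solve \eqref{pde} in the sense of distributions, with $m_0$ compactly supported. Then, for every delay and every weight,
$$
\diam\supp m_t\ge e^{-L\mathcal A(t)}\diam\supp m_0,\qquad t\ge0.
$$
\end{prop}

\begin{proof}
The field $v_t$ is $L\alpha(t)$-Lipschitz, and $v_t(0)$ is locally bounded in $t$. So $m_t$ is the image of $m_0$ under the flow $Y_t$ of $v$, see \cite[Section 8.1]{AGS}. Gronwall's inequality gives $|Y_t(y)-Y_t(y')|\ge e^{-L\mathcal A(t)}|y-y'|$, and $Y_t$ maps $\supp m_0$ into $\supp m_t$.
\end{proof}

\end{document}
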